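# How Many Manipulators Are Needed to Win a Large Random Election in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether computational complexity can protect a random election with many alternatives from a coalition of manipulators. We prove the following theorem. Let $r$ be any anonymous and neutral voting rule on $m$ alternatives, and let $0<\epsilon,\eta\le 1/2$. Suppose that $n\ge (m/\epsilon)^{K/\eta^2}$ sincere votes are drawn uniformly at random, where $K$ is an absolute constant. Then, with probability at least $1-2\epsilon$, a single polynomial-time algorithm with oracle access to $r$ finds at most $\eta n$ additional votes that put a prescribed alternative among the winners. In particular, $o(n)$ manipulators suffice whenever $m=n^{o(1)}$. Their votes come from a polynomial-size list that is prepared before any sincere vote is seen.

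We also treat arbitrary i.i.d. votes. Under the same condition on $n$, we determine to first order the number of manipulators needed against the most resistant anonymous and neutral rule. Our algorithm attains this number when it is given access to the vote distribution and an optimal system of renamings of the alternatives. A generalized scoring rule shows that even computationally unbounded manipulators cannot do better.

## 1. Introduction

By the Gibbard–Satterthwaite theorem [14, 25], every reasonable voting rule with three or more alternatives can be manipulated. Bartholdi, Tovey, and Trick [2] proposed to choose rules for which manipulations are hard to compute. Later work built such rules on purpose, by adding a preliminary round [6] or by using one-way functions [10]. These hardness results concern specially constructed profiles. What one wants to know is whether some rule is hard to manipulate on typical profiles.

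Two lines of work suggest that the answer is no.

- *Quantitative Gibbard–Satterthwaite theorems* [13, 18, 22] cover essentially all rules. They find a manipulation with inverse-polynomial probability, and they do not let the manipulator choose the new winner.
- *Coalition-size theorems* [21, 24, 26, 27, 28] describe almost all profiles. In particular, Xia [26] proved that, for integer generalized scoring rules and i.i.d. votes, the number of vote operations needed to elect a given alternative is $0$, $\Theta(\sqrt n)$, $\Theta(n)$, or $\infty$. These theorems fix the number $m$ of alternatives.

Xia interprets his theorem as evidence that complexity is a weak barrier, and suggests restricting the manipulators' information as another defense. However, for fixed $m$, exhaustive search already manipulates every efficiently computable anonymous rule in polynomial time (see [8]). A complexity barrier can therefore only appear when $m$ grows. Moreover, a designer who wants such a barrier is free to leave the class of generalized scoring rules. This paper addresses that setting.

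### 1.1. Our Contributions

We introduce *playbooks*. A playbook is a list of joint votes for the coalition, prepared before the election. Once the sincere votes are known, the coalition runs the rule on each entry and casts one that works.

To a vote distribution $\pi$ and a favored alternative $c$ we attach an explicit number $\alpha^*(\pi,c)\in[1,m]$, which does not depend on the rule. It equals $1$ for the uniform distribution, known as *impartial culture*.

**Theorems 1 and 2 (informally put).** Fix $\eta>0$ and suppose that $n$ exceeds a suitable polynomial in $m/\epsilon$. For every anonymous and neutral rule there is a polynomial-size playbook for $((1+\eta)\alpha^*-1)n$ manipulators that makes $c$ a winner with probability $1-\epsilon$. It can be computed in polynomial time from oracles for the rule and for $\pi$, given renamings that attain $\alpha^*$. Conversely, under some anonymous and neutral generalized scoring rule, $((1-\eta)\alpha^*-1)n$ manipulators are necessary with probability $1-\epsilon$.

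Thus, under impartial culture with polynomially many voters, no efficiently computable anonymous and neutral rule is usually hard to manipulate for a coalition of one percent of the electorate. We assume no monotonicity, homogeneity, or linear structure, and the rule may use cryptography. The coalition needs only $O(\eta^{-1}\log(m/\epsilon))$ bits of information about the sincere votes, namely the index of an entry that works.

Theorem 3 shows that, under impartial culture and for $m\ge\ln^3n$, our coalition size is optimal for polynomial-size playbooks up to a polylogarithmic factor.

The obstacle in the proof is that a few sincere votes may exclude $c$, and manipulators cannot remove them. Our algorithm finds such influential groups in simulated elections and casts many similar groups itself. Anonymity then forces one further group to have little effect. This can expose new influential groups, so we repeat the process and average over its rounds. For the averaged rule, we show that random additional votes elect $c$ with inverse-polynomial probability on almost every profile.

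### 1.2. Related Work and Discussion

**Voting.** The closest result for general rules is due to Mossel, Procaccia, and Rácz [21, Theorem 1.1]. They show that, for an anonymous rule under which every alternative wins with constant probability, $C\sqrt n$ manipulators can usually elect anyone. Their proof is existential and their constant satisfies $C\ge m!$, so the coalition is smaller than the electorate only when $n>(m!)^2$. Conitzer and Sandholm [7] give an efficient algorithm for instances that are weakly monotone and in which the coalition can elect exactly two alternatives.

**Coin flipping.** Etesami, Mahloujifar, and Mahmoody [11] efficiently reach any event of inverse-polynomial probability by *changing* $\tilde O(\sqrt n)$ inputs. This settles the analogue of our question for bribery, but it relies on overwriting sincere votes.

Weaker adversaries are studied in [1, 16, 17]. Those attacks use about $\sqrt n$ interventions when there are few outcomes, but they are inefficient in general. Haitner and Karidi-Heller [17] trace the inefficiency of their attack to single messages that sharply lower the probability of an outcome. Our obstacle is of the same kind. Sublinear coalitions that are fixed in advance, but may respond arbitrarily to the other inputs, are obtained in [5, 12].

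We know of no earlier polynomial-time algorithm that manipulates all anonymous and neutral rules on most profiles with fewer than $n$ added votes when $m$ is polynomially related to $n$.

**Techniques.** Lemma 1 combines Bourgain's symmetrization [4] with the search method of Goldreich and Levin [15]. Lemma 3 is the fourth-moment case of the global hypercontractive inequality of Keevash, Lifshitz, Long, and Minzer [19], and we include a proof. Claim 2 is a martingale form of reverse hypercontractivity [3], in the spirit of the "It Ain't Over Till It's Over" theorems [9, 20]. The main new step is Lemma 2, which enforces the hypothesis of these tools for an arbitrary anonymous rule by adding few votes.

**Limitations.** Our coalitions are much larger than $\sqrt n$, and the polynomial relating $n$ to $m$ has large degree. We do not compute the smallest coalition for a given profile. For familiar rules under impartial culture, simple strategies do better. The purpose of the theorem is to cover every anonymous and neutral rule that might be designed.

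### 1.3. Structure of the Paper

Section 2 fixes notation and Section 3 defines playbooks. Section 4 measures the influence of a small group of votes. Section 5 proves the main theorem and the matching lower bound. Section 6 gives applications, and Section 7 lists open questions. Appendix A contains deferred proofs, and Appendix B proves the lower bound for playbooks.

## 2. Preliminaries

Let $\mathcal C$ be a set of $m\ge2$ alternatives. A *vote* is a linear order on $\mathcal C$, and a *profile* is a finite multiset of votes. We write $P\cup A$ for the union with multiplicities, and $P(E)$ for the number of votes of $P$ that lie in a set $E$.

An *anonymous voting rule* $r$ maps each profile to a nonempty set of winners. Permutations of $\mathcal C$ act on votes, profiles, and distributions by renaming. The rule is *neutral* if $r(\sigma P)=\sigma r(P)$ for all $\sigma$ and $P$. We allow ties, because the two axioms together force them on some profiles.

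A *generalized scoring rule* [28] assigns a real vector to each vote, adds these vectors, and selects the winners from the order of the components of the sum.

Throughout, $P_n$ consists of $n$ independent votes with distribution $\pi$.

**Definition 1.** In *unweighted coalitional optimization*, $\mathrm{UCO}(P,c)$ is the least size of a profile $A$ with $c\in r(P\cup A)$.

In the language of [26], this is the constructive problem whose vote operations are the additions of single votes. In running times, an oracle call, an arithmetic operation, and a toss of a coin with a computed bias each count as one step.

## 3. Playbooks

**Definition 2.** A *playbook* is a finite list of profiles, called *plays*. It *succeeds for $c$ at $P$* if $c\in r(P\cup A)$ for some play $A$.

The next quantity measures the cost of making it ambiguous which alternative has the role of $c$.

**Definition 3.** A *renaming system* for $c$ is a family $\sigma=(\sigma_a)_{a\in\mathcal C}$ of permutations with $\sigma_a(c)=a$. Writing $\pi_a=\sigma_a\pi$, we put
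$$\alpha(\sigma)=\sum_V\max_{a}\pi_a(V),\qquad \alpha^*(\pi,c)=\min_\sigma\alpha(\sigma).$$

Clearly $1\le\alpha(\sigma)\le m$. Under impartial culture, $\alpha(\sigma)=1$ for every $\sigma$.

## 4. The Influence Formulation

Let $\omega$ be a distribution on votes with support $\Omega$, and fix integers $N\ge d\ge1$. Expectations over $\Omega^N$ refer to $\omega^N$, and norms on $\mathbb R^m$ are Euclidean.

Let $\mathrm E_S$ be the operator that averages over the coordinates in $S$. Put $\partial_i=\mathrm{Id}-\mathrm E_{\{i\}}$ and $\partial_S=\prod_{i\in S}\partial_i$. The Efron–Stein components of $g:\Omega^N\to\mathbb R^m$ are $g_R=\partial_R\mathrm E_{[N]\setminus R}\,g$ (see [23]). They satisfy
$$g=\sum_Rg_R,\qquad \partial_Sg=\sum_{R\supseteq S}g_R .$$
The components with $R\supseteq S$ remain orthogonal when $x_S$ is fixed, because two such sets differ in a coordinate outside $S$.

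Suppose that $g$ is symmetric and $\|g\|\le1$ everywhere. For a tuple $D\in\Omega^j$ with $1\le j\le d$, define
$$\Psi_g(D)=\sum_{R\supseteq[j],\ |R|\le d}g_R(D,\cdot)\ \in L^2(\omega^{N-j};\mathbb R^m).$$

**Definition 4.** The *influence* of $D$ is $I_g(D)=\|\Psi_g(D)\|^2$. Give $D$ the weight $\mu(D)=\binom Nj\omega^j(D)$, and put $\Phi(g)=\int I_g^2\,d\mu$.

By orthogonality and symmetry,
$$I_g(D)\le \mathbb E_z\|\partial_{[j]}g(D,z)\|^2\le4^d,\qquad \int I_g\,d\mu\le\sum_{|R|\le d}2^{|R|}\,\mathbb E\|g_R\|^2\le2^d. \tag{1}$$

So the total influence is always bounded, and $\Phi(g)$ is small when this influence is spread thinly.

We will take $d$ of order $\log m$, so we cannot inspect all $d$-tuples of a profile. The following lemma, proved in Appendix A, finds the influential ones.

**Lemma 1.** *Let $0<\kappa<1$ and $\gamma=\kappa8^{-d}/2$. Given oracles for $g$ and for sampling from $\omega$, a randomized algorithm running in time $\mathrm{poly}(N,m,1/\gamma)$ outputs a tuple of length at most $d$, possibly empty. It outputs each $D$ with $I_g(D)\ge\kappa$ with probability at least $\gamma^2\mu(D)/4$.*

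## 5. The Main Theorem

We begin with an example that shows why the obvious strategies fail.

**Example 1.** Fix $j\ge2$. Say that $a$ is *disqualified* if two votes rank $a$ first and agree in their top $j$ positions. The winners are the alternatives that are not disqualified. If all are disqualified, all win.

Under impartial culture with $n\approx m^{(j+1)/2}$, each alternative is disqualified with constant probability. If $c$ is disqualified, votes ranking $c$ first are useless. Adding $\eta n$ random votes is also very unlikely to help. The coalition has to discover the disqualifying pattern and reproduce it for every rival. A general rule may hide many such patterns, each of which becomes visible only after the previous ones have been reproduced.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $r$ be anonymous and neutral, let $\pi$ be any distribution, and let $\sigma$ be a renaming system for $c$, with $\alpha=\alpha(\sigma)$. Let $0<\epsilon,\eta\le1/2$ and $n\ge(m/\epsilon)^{K/\eta^2}$. Then there is a playbook such that*

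1. *it has at most $(m/\epsilon)^{K/\eta}$ plays;*
2. *each play has at most $((1+\eta)\alpha-1)n$ votes;*
3. *it succeeds for $c$ at $P_n$ with probability at least $1-\epsilon$.*

*A single randomized algorithm finds such a playbook with probability at least $1-\epsilon$, in expected time $n^{O(1)}$ with an absolute exponent. Its inputs are $n,m,\epsilon,\eta,\sigma,\alpha$, together with oracles for evaluating $r$, sampling from $\pi$, and evaluating $\pi(V)$.*

**Proof of Theorem 1.** The proof has three steps. Steps 1 and 2 establish the following proposition, which does not use neutrality. Step 3 turns it into a playbook for $c$.

**Proposition 1.** *There is an absolute constant $K_1$ with the following property. Let $r$ be anonymous, let $\omega$ be any distribution, let $0<\epsilon,\eta\le1/2$, and let $n\ge(m/\epsilon)^{K_1/\eta^2}$. Put $\delta=(\epsilon/3m)^{6/\eta}$.*

*Given oracles for $r$ and for sampling from $\omega$, one can compute in time $n^{O(1)}$ a list $\mathcal B$ of profiles, each with at most $\eta n$ votes. With probability at least $1-\epsilon$, there is an alternative $a$ such that*
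$$\Pr_{x\sim\omega^n}\Big[\Pr_{B,Z}\big(a\in r(x\cup B\cup Z)\big)\ge\delta\Big]\ge1-\epsilon, \tag{2}$$
*where $B$ is uniform in $\mathcal B$ and $Z\sim\omega^{\lceil\eta n\rceil}$.*

Let $f(Y)\in\mathbb R^m$ be the uniform distribution on $r(Y)$, so that $\|f(Y)\|\le1$. For a list $\mathcal B$ of profiles, which we call *backgrounds*, define the symmetric function
$$g^{\mathcal B}(x)=\frac1{|\mathcal B|}\sum_{B\in\mathcal B}f(B\cup x),\qquad x\in\Omega^N.$$

**Step 1: removing influential tuples.**

**Lemma 2.** *For $N\ge d\ge1$ and $0<\tau<1$, a randomized algorithm running in time $\mathrm{poly}(N,m,2^d/\tau)$ outputs a list $\mathcal B$ of backgrounds, each of size $(2^d/\tau)^{O(1)}$, such that $\mathbb E\,\Phi(g^{\mathcal B})\le\tau$.*

*Proof.* Put $\kappa=\tau/(24\cdot2^d)$ and $T=\lceil24\cdot8^d/\tau\rceil$, and let $\gamma$ be as in Lemma 1. An integer $\ell$ is chosen at the end. In rounds $t=1,\dots,T$ we construct lists $\mathcal B_t$, and we write $g^{(t)}=g^{\mathcal B_t}$.

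Round $t$ uses a distribution $\Gamma_t$ on $\Omega^d$. We take $\Gamma_1=\omega^d$. For $t>1$, a sample from $\Gamma_t$ is generated as follows.

1. Choose $s$ uniformly from $\{1,\dots,t-1\}$.
2. Apply Lemma 1 to $g^{(s)}$, obtaining a tuple $D$.
3. Independently replace each entry of $D$, with probability $1/2$, by a fresh vote from $\omega$. Append fresh votes until the length is $d$.

A background is the union of $\ell$ independent samples from $\Gamma_t$. The list $\mathcal B_t$ consists of $\ell$ independent backgrounds. The output $\mathcal B$ is the concatenation of $\mathcal B_1,\dots,\mathcal B_T$.

The lists are stored, so an evaluation of $g^{(s)}$ costs $\ell$ calls to $r$ and involves no recursion. The running time is therefore polynomial in $N,m,T,\ell$, and $1/\gamma$.

Let $H_s=\{D:I_{g^{(s)}}(D)\ge\kappa\}$. We first show that, for $s<t$,
$$\mathbb E\int_{H_s}I_{g^{(t)}}\,d\mu\le\xi:=\frac{8\cdot4^dT}{\gamma^2\ell}. \tag{3}$$

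Condition on the rounds before $t$. For $u\in\Omega^d$ and $z\in\Omega^{N-d}$, put
$$F(u,z)=\mathbb E_{u_1,\dots,u_\ell\sim\Gamma_t}\,f(u\cup u_1\cup\dots\cup u_\ell\cup z),\qquad F_0(z)=\mathbb E_{u\sim\Gamma_t}F(u,z).$$

Fix $z$. By anonymity, $f(u_0\cup\dots\cup u_\ell\cup z)$ is a symmetric function of $\ell+1$ i.i.d. samples from $\Gamma_t$. Its first-order Efron–Stein components are the functions $F(u_i,z)-F_0(z)$. They are orthogonal and have equal norms, so each has squared norm at most $1/(\ell+1)$.

Also, $g^{(t)}(u,z)$ is the mean of $\ell$ independent unbiased estimates of $F(u,z)$, each of norm at most $1$. Hence
$$\mathbb E_{\mathcal B_t}\,\mathbb E_{u\sim\Gamma_t}\,\mathbb E_z\|g^{(t)}(u,z)-F_0(z)\|^2\le2/\ell. \tag{4}$$

Let $D\in\Omega^j$, and let $\Gamma^D$ be the distribution produced from $D$ in item 3. Since $F_0$ does not depend on the first $d$ coordinates,
$$\partial_{[j]}g^{(t)}=\sum_{U\subseteq[j]}(-1)^{|U|}\,\mathrm E_U\big(g^{(t)}-F_0\big).$$
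By (1) and Jensen's inequality,
$$I_{g^{(t)}}(D)\le4^d\,\mathbb E_{u\sim\Gamma^D}\mathbb E_z\|g^{(t)}(u,z)-F_0(z)\|^2.$$
Lemma 1 gives the inequality of measures $\sum_{D\in H_s}\mu(D)\Gamma^D\le(4T/\gamma^2)\Gamma_t$. Together with (4), this proves (3).

Now write $\Psi_{g^{\mathcal B}}=X+Y$, where
$$X=\frac1T\sum_t\mathbf 1_{H_t^c}\Psi_{g^{(t)}},\qquad Y=\frac1T\sum_t\mathbf 1_{H_t}\Psi_{g^{(t)}}.$$
By convexity and (1), we have $\|X(D)\|^2\le\kappa$, $\int\|X\|^2d\mu\le2^d$, and $\|Y(D)\|^2\le4^d$.

Expand $\int\|Y\|^2d\mu$. Bound the diagonal terms by (1), and bound the cross terms by Cauchy–Schwarz and (3). This gives
$$\mathbb E\int\|Y\|^2d\mu\le2^d/T+\sqrt{2^d\xi}.$$
Since $\|X+Y\|^4\le8\|X\|^4+8\|Y\|^4$, it follows that
$$\mathbb E\,\Phi(g^{\mathcal B})\le8\kappa2^d+8\cdot8^d/T+8\cdot4^d\sqrt{2^d\xi}.$$
The first two terms are each at most $\tau/3$. So is the third, for a suitable $\ell=(2^d/\tau)^{O(1)}$. Each background has $d\ell$ votes. ∎

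**Step 2: the sincere votes do not settle the outcome.** Let $k=\lceil\eta n\rceil$ and $N=n+k$. Let $g=g^{\mathcal B}$ for a list $\mathcal B$. The coordinates of $g$ sum to $1$, so the coordinate $h:\Omega^N\to[0,1]$ of some alternative $a$ has mean at least $1/m$. Consider the martingale
$$M_i=\mathbb E[h\mid x_1,\dots,x_i],\qquad0\le i\le n.$$
The inner probability in (2) is at least $M_n$.

We use two claims, proved in Appendix A. The first excludes large jumps of $M$. The second excludes a long decline through small jumps.

**Claim 1.** *For $b>0$,*
$$\Pr\big(\exists\, i\le n:\ |M_i-M_{i-1}|\ge2b\big)\le\frac{(n/N)^d}{b^2}+\frac{16^d\,\Phi(g)}{b^4}.$$

**Claim 2.** *Let $0<\delta<1/m$. With probability at least $1-m\delta^{\eta/6}$, there is no $i\le n$ such that $M_i<\delta$ and $M_j\ge(1-\eta/4)M_{j-1}$ for all $j\le i$.*

Take $\delta$ as in Proposition 1, and put
$$b=\frac{\eta\delta}8,\qquad d=\Big\lceil\frac2\eta\ln\frac3{\epsilon b^2}\Big\rceil,\qquad\tau=\frac{\epsilon^2b^4}{3\cdot16^d}.$$
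Then $d=O(\eta^{-2}\ln(m/\epsilon))$ and $2^d/\tau\le(m/\epsilon)^{O(1/\eta^2)}$. For a large enough $K_1$, we have $d\le n$, and Lemma 2 produces backgrounds of size at most $\eta n$ in time $n^{O(1)}$. By Markov's inequality, $\Phi(g)\le\tau/\epsilon$ with probability at least $1-\epsilon$. Assume that this holds.

Suppose that $M_n<\delta$, and consider the first $i$ with $M_i<\delta$. Either the event excluded by Claim 2 occurs, or some step $j\le i$ decreases $M$ by more than $(\eta/4)M_{j-1}\ge2b$. Since $n/N\le e^{-\eta/2}$,
$$\Pr(M_n<\delta)\le m\delta^{\eta/6}+\frac{e^{-\eta d/2}}{b^2}+\frac{16^d\tau}{\epsilon b^4}\le\epsilon.$$
This proves Proposition 1.

**Step 3: constructing the playbook.** Let $\omega(V)=\max_a\pi_a(V)/\alpha$. To sample from $\omega$, draw $V$ from $\frac1m\sum_a\pi_a$ and accept it with probability $\max_a\pi_a(V)/\sum_a\pi_a(V)$. This takes at most $m$ attempts in expectation.

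Apply Proposition 1 to $\omega$ with
$$n'=\lceil\alpha n\rceil,\qquad \eta'=\eta/3,\qquad \epsilon'=\epsilon/5.$$
Its hypothesis holds when $K$ is large enough. Let $\delta'$ be the corresponding value of $\delta$.

For each alternative $a$, define a random *$a$-play* as follows.

1. Draw $x\sim\omega^{n'}$. Mark each entry $V$ independently with probability $\pi_a(V)/(\alpha\omega(V))$.
2. If fewer than $n$ entries are marked, return the empty play. Otherwise remove the first $n$ marked entries, leaving $x^-$.
3. Draw $B$ and $Z$ as in (2), and return $\sigma_a^{-1}(x^-\cup B\cup Z)$.

The size of this play is at most $(1+2\eta')n'+1-n\le((1+\eta)\alpha-1)n$.

The playbook consists of $\lceil(8/\delta')\ln(1/\epsilon')\rceil$ independent $a$-plays for each $a$. It has at most $(m/\epsilon)^{K/\eta}$ plays, and it is computed in expected time $n^{O(1)}$.

Suppose that (2) holds for $a$ with the primed parameters. Call $x$ *good* if its inner probability in (2) is at least $\delta'$. Let $G$ be the event that at least $n$ entries are marked. The number of marks is binomial with mean $n'/\alpha\ge n$. A binomial median is at least the integer part of the mean, so $\Pr(G)\ge1/2$.

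Conditionally on $G$, the removed entries are i.i.d. with distribution $\pi_a$, and they are independent of $x^-$. We may therefore identify them with $\sigma_aP_n$. Thus
$$\Pr\big(\sigma_aP_n\cup x^-\text{ is not good}\mid G\big)\le2\epsilon'.$$
By Markov's inequality, outside a set of profiles $P$ of probability $4\epsilon'$, the profile $\sigma_aP\cup x^-$ is good with conditional probability at least $1/2$.

By neutrality, $c\in r(P\cup A)$ if and only if $a\in r(\sigma_aP\cup\sigma_aA)$. So for each such $P$, a random $a$-play makes $c$ a winner with probability at least $\delta'/4$. The whole playbook then fails at $P$ with probability at most $\epsilon'^2$.

A final application of Markov's inequality shows that, with probability at least $1-2\epsilon'$ over the algorithm's coins, the playbook fails on a set of profiles of probability at most $5\epsilon'=\epsilon$. ∎

**More comments on the proof.** No single round of Lemma 2 needs to remove all influential tuples, since the rule may respond to every background with a new disqualifying pattern. Inequality (3) says that patterns from different rounds are nearly orthogonal, so their average has little influence.

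Some lower bound on $n$ in terms of $m$ is necessary. Under the veto rule and impartial culture with $n=m$, alternative $c$ receives at least two vetoes with probability at least $1/4$. At least $n$ manipulators are then needed.

We next show that the coefficient $\alpha^*$ cannot be lowered for any distribution.

**Theorem 2.** *For every $m$, $\pi$, $c$, and $0<\eta\le1/2$, there is an anonymous and neutral generalized scoring rule with the following property. For all $0<\epsilon\le1/2$ and $n\ge16m^3\eta^{-3}\ln(m/\epsilon)$,*
$$\Pr\Big(\mathrm{UCO}(P_n,c)\ge\big((1-\eta)\alpha^*(\pi,c)-1\big)n\Big)\ge1-\epsilon.$$

We do not claim that this rule can be evaluated in time polynomial in $m$.

**Proof of Theorem 2.** For each renaming system $\sigma$, fix a partition $(E_a^\sigma)_a$ of the votes such that $\pi_a=\max_b\pi_b$ on $E_a^\sigma$. Then $\sum_a\pi_a(E_a^\sigma)=\alpha(\sigma)$.

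Let $\mathcal E$ consist of those sets $\sigma_a^{-1}E_a^\sigma$ whose $\pi$-probability is at least $\eta/(2m)$. This family is nonempty and has at most $m^{m^2}$ members. Define
$$s_a(Y)=\max_{\rho:\ \rho(c)=a}\ \min_{E\in\mathcal E}\frac{Y(\rho E)}{\pi(E)},$$
where $\rho$ ranges over permutations. The winners are the alternatives of *least* score.

This rule is anonymous and neutral. Its winners depend only on the order of the finitely many linear forms $Y(\rho E)/\pi(E)$, so it is a generalized scoring rule.

By the Chernoff bound, $P_n(E)\ge(1-\eta/2)n\pi(E)$ for all $E\in\mathcal E$, except with probability $m^{m^2}e^{-\eta^3n/(16m)}\le\epsilon$. Assume this, and suppose that $c$ wins at $Y\supseteq P_n$.

Taking $\rho$ to be the identity gives $s_c(Y)\ge(1-\eta/2)n$. Hence every score is at least this large. For each $a$, choose $\sigma_a$ attaining $s_a(Y)$. These permutations form a renaming system, and
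$$|Y|=\sum_aY(E_a^\sigma)\ge(1-\eta/2)\,n\,\big(\alpha(\sigma)-\eta/2\big)\ge(1-\eta)\alpha^*n.\qquad∎$$

## 6. Applications of the Main Theorem

### 6.1. Impartial Culture

Here $\alpha=1$, and any renaming system can be used.

**Corollary 1.** *Let $r$ be an anonymous and neutral rule with polynomial-time winner determination. Let $0<\epsilon\le1/2$ and $m/\epsilon\le n^{1/(8K)}$. Under impartial culture, an expected polynomial-time algorithm succeeds in the following task with probability at least $1-2\epsilon$. For every alternative $c$, it finds*
$$O\Big(n\sqrt{\ln(m/\epsilon)/\ln n}\Big)$$
*votes whose addition makes $c$ a winner.*

*Proof.* Apply Theorem 1 to each $c$, with error $\epsilon/m$ and $\eta=\sqrt{2K\ln(m/\epsilon)/\ln n}$. Test every play and take a union bound. ∎

### 6.2. Nearly Symmetric Distributions

Suppose that exchanging $c$ with another alternative changes the probability of a vote by a factor of at most $1+\zeta$. Taking the $\sigma_a$ to be these exchanges gives $\alpha(\sigma)\le1+\zeta$. Under the hypotheses of Theorem 1, $(\zeta+\eta+\zeta\eta)n$ manipulators therefore suffice. The algorithm does not need the exact value of $\alpha$, since Step 3 works with any upper bound on $\alpha$ in the definition of $n'$.

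### 6.3. Limited Information

Under the hypotheses of Theorem 1, an informant who sees the sincere votes only has to send the index of a successful play. This takes $O(\eta^{-1}\log(m/\epsilon))$ bits, however large $n$ is. For fixed $\eta$ and $\epsilon$, a defense based on secrecy must therefore prevent leaks of logarithmic size.

### 6.4. Other Ballot Formats

The proof of Theorem 1 uses only that ballots form a finite set on which renamings act. It therefore applies to approval ballots, weak orders, truncated rankings, and grades, provided ballots have polynomial length and can be renamed efficiently.

## 7. Discussions and Future Work

For anonymous and neutral rules with i.i.d. votes and polynomially many voters, we determined to first order the largest coalition that a rule can withstand. Computational hardness does not increase this number against manipulators who know the distribution and its optimal renaming system.

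**Smaller coalitions.** We have not determined whether $\mathrm{poly}(m)\sqrt n$ manipulators can always succeed in polynomial time under impartial culture. By Appendix B, an algorithm achieving this for all rules would have to build its votes from the actual profile.

**Other vote operations.** Our method dilutes an influential group by adding similar groups. It does not apply to control by deleting votes, where the corresponding question remains open.

## Appendix A. Proofs

**Proof of Lemma 1.** Draw independent $x,x'\sim\omega^N$. For $s\in\{-1,1\}^N$, let $x^s$ have entry $x_i$ when $s_i=1$ and entry $x_i'$ otherwise. Put $G(s)=g(x^s)$, and let $\widehat G(R)=\mathbb E_s[G(s)\prod_{i\in R}s_i]$. Define
$$J(S)=\sum_{R\supseteq S}2^{-|R|}\|\widehat G(R)\|^2.$$
This quantity has three properties.

(a) It is nonincreasing in $S$, and $\sum_SJ(S)=\sum_R\|\widehat G(R)\|^2\le1$.

(b) It can be estimated by sampling. Let $s$ be uniform, let $U$ be a uniform subset of $S$, and let $s^U$ be $s$ with the coordinates in $U$ flipped. Obtain $s'$ from $s$ by flipping each coordinate independently with probability $1/4$. Fourier expansion gives
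$$J(S)=\mathbb E\big[(-1)^{|U|}\langle G(s^U),G(s')\rangle\big],$$
and the integrand lies in $[-1,1]$.

(c) Averaging over $x'$ and over the entries of $x$ outside $R$ gives $\mathbb E[\widehat G(R)\mid x_R]=2^{-|R|}g_R(x_R)$. By Jensen's inequality and symmetry, for $1\le|S|\le d$,
$$\mathbb E[J(S)\mid x_S]\ge\sum_{R\supseteq S,\ |R|\le d}8^{-|R|}\,\mathbb E[\|g_R\|^2\mid x_S]\ge8^{-d}I_g(x_S).$$
Since $J(S)\le1$, the condition $I_g(x_S)\ge\kappa$ implies $\Pr(J(S)\ge\gamma\mid x_S)\ge\gamma$.

The algorithm first accepts the empty set. For each accepted set of size less than $d$, it tests all one-element extensions that have not yet been tested. It accepts an extension if the estimate of $J$ is at least $3\gamma/4$.

If more than $2/\gamma$ nonempty sets are accepted, or if none is, it outputs the empty tuple. Otherwise it outputs $x_S$ for a uniformly random accepted nonempty set $S$.

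There are at most $N(1+2/\gamma)$ tests. With $O(\gamma^{-2}\log(N/\gamma))$ samples per test, all estimates are within $\gamma/4$ with probability at least $1/2$, for every $x,x'$. In that case (a) shows that at most $2/\gamma$ nonempty sets are accepted. It also shows that they include every nonempty $S$ with $|S|\le d$ and $J(S)\ge\gamma$.

By (c), a tuple $D\in\Omega^j$ with $I_g(D)\ge\kappa$ is output with probability at least
$$\binom Nj\omega^j(D)\cdot\gamma\cdot\frac12\cdot\frac\gamma2=\frac{\gamma^2}4\mu(D).\qquad∎$$

For Claim 1 we need the following inequality, due up to constants to [19]. Put $\mathcal N_i=\mathrm E_{\{i\}}+\frac12\partial_i$.

**Lemma 3.** *For every $w:\Omega^j\to\mathbb R$,*
$$\mathbb E(\mathcal N_1\cdots\mathcal N_jw)^4\le\sum_{S\subseteq[j]}\mathbb E\Big(\mathbb E\big[(\partial_Sw)^2\mid x_S\big]\Big)^2.$$

*Proof.* Let $v$ be a vector in a Hilbert space and let $Y$ be a random vector of mean zero. Expand the fourth power below, and use $2\|v\|\|Y\|^3\le\|v\|^2\|Y\|^2+\|Y\|^4$. This gives
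$$\mathbb E\|v+Y/2\|^4\le\|v\|^4+\tfrac74\|v\|^2\,\mathbb E\|Y\|^2+\tfrac5{16}\mathbb E\|Y\|^4\le\big(\mathbb E\|v+Y\|^2\big)^2+\mathbb E\|Y\|^4. \tag{5}$$

We use induction on $j$. The case $j=0$ is trivial. For fixed $x_j$, apply the induction hypothesis to $\mathcal N_jw$.

In the resulting term for $S\subseteq[j-1]$, fix $x_S$. Regard $\partial_Sw$ as a function of $x_j$ with values in the $L^2$ space of the remaining coordinates. Applying (5) to this function bounds the term by the sum of the required terms for $S$ and $S\cup\{j\}$. ∎

**Proof of Claim 1.** We have $M_i-M_{i-1}=\sum_{\max R=i}h_R$. Split this sum as $X_i+Y_i$, where $X_i$ contains the terms with $|R|\le d$.

By symmetry, $\mathbb Eh_R^2$ depends only on $|R|$. Since $\binom nj/\binom Nj\le(n/N)^j$,
$$\sum_{i\le n}\mathbb EY_i^2=\sum_{R\subseteq[n],\ |R|>d}\mathbb Eh_R^2\le(n/N)^d.$$

Next, $X_i=\mathcal N_1\cdots\mathcal N_{i-1}w_i$, where
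$$w_i=\sum_{\max R=i,\ |R|\le d}2^{|R|-1}h_R.$$
Let $S$ be a set with $\max S=i$. By conditional orthogonality, $\mathbb E[(\partial_{S\setminus\{i\}}w_i)^2\mid x_S]$ is at most $4^dI_g(x_S)$ if $|S|\le d$, and it is zero otherwise.

Apply Lemma 3 with $x_i$ fixed, average over $x_i$, and sum over $i$. Each set $S$ occurs at most once, so
$$\sum_{i\le n}\mathbb EX_i^4\le16^d\sum_{1\le|S|\le d}\mathbb E\,I_g(x_S)^2=16^d\,\Phi(g).$$

A jump of size $2b$ requires $|X_i|\ge b$ or $|Y_i|\ge b$. Markov's inequality and a union bound complete the proof. ∎

**Proof of Claim 2.** Condition on $x_1,\dots,x_{i-1}$ with $M_{i-1}>0$, and put $u=M_i/M_{i-1}$. Then $\mathbb Eu=1$. Write $\varphi(u)=u\ln u-u+1\ge0$.

Consider the distribution on the remaining $N-i+1$ coordinates with density $h/M_{i-1}$. Its relative entropy with respect to the product measure is at most $\ln(1/M_{i-1})$. By symmetry, each of its marginals has density $u$. Relative entropy with respect to a product measure is superadditive, so
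$$\mathbb E\varphi(u)\le\frac{\ln(1/M_{i-1})}{N-i+1}. \tag{6}$$

Let $u_0=1-\eta/4$, so that $u_0^{-2}\le1+\eta$. For $0<q\le1$ and $u\ge0$,
$$u^{-q}\mathbf 1[u\ge u_0]\le1-q(u-1)+q(1+q)(1+\eta)\varphi(u). \tag{7}$$
For $u<u_0$, the left side is zero and the right side is positive. On $[u_0,\infty)$, the two sides have equal values and equal first derivatives at $1$. Their second derivatives are $q(1+q)u^{-q-2}$ and $q(1+q)(1+\eta)/u$, and the first is at most the second. This proves (7).

Define
$$\lambda_i=\frac{1+\eta}{N-i+1},\qquad p_0=\frac12,\qquad p_i=\frac{p_{i-1}}{1+\lambda_i},\qquad q_i=\frac{p_i}{1-p_i}\le1.$$
Convexity of $p/(1-p)$ gives
$$q_{i-1}\ge q_i+q_i(1+q_i)\lambda_i.$$
Also, $N/k\le1+1/\eta$ and $\eta\le1/2$, so for all $i\le n$,
$$q_i\ge p_n\ge\tfrac12(N/k)^{-(1+\eta)}\ge\eta/6.$$

Let $W_i=M_i^{-q_i}$ if $M_j\ge u_0M_{j-1}$ for all $j\le i$, and let $W_i=0$ otherwise. If $W_{i-1}>0$, then (6), (7), and $M_{i-1}\le1$ give
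$$\mathbb E[W_i\mid x_1,\dots,x_{i-1}]\le M_{i-1}^{-q_i-q_i(1+q_i)\lambda_i}\le W_{i-1}.$$
Thus $W$ is a nonnegative supermartingale with $W_0=1/M_0\le m$. On the event described in the claim, some $W_i$ exceeds $\delta^{-\eta/6}$. By the maximal inequality, this has probability at most $m\delta^{\eta/6}$. ∎

## Appendix B. Discussion: Can the Plays Be Much Smaller?

For polynomial-size playbooks against arbitrary anonymous and neutral rules, the coalition size of Corollary 1 can be improved by at most a polylogarithmic factor. The rule below is not claimed to be efficiently computable.

**Theorem 3.** *Fix $\beta\ge1$. For all sufficiently large $n$ and all $m$ with $\ln^3n\le m\le n$, there is an anonymous and neutral rule with the following property. Under impartial culture, every playbook with at most $n^\beta$ plays, each of at most $n/\ln^3n$ votes, succeeds for $c$ with probability at most $1/2$.*

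**Proof.** Put $k=\lfloor n/\ln^3n\rfloor$, $d=\lceil\ln n\rceil$, and $W=\binom nd$.

An *item* is an orbit, under renaming, of a pair $(a,T)$, where $T$ is a set of $d$ distinct votes. Let $O_a(Y)$ be the set of items represented by pairs $(a,T)$ with $T\subseteq Y$. Give the items independent standard normal weights, and let $s_a(Y)$ be the total weight of $O_a(Y)$. The winners maximize $s_a(Y)$. This rule is anonymous and neutral for every choice of weights.

If $|A|\le k$, then $s_a(A)$ has variance at most $(k/n)^dW$. There are at most $e^{n^3}$ pairs $(a,A)$, and $(n/k)^d$ is superpolynomial in $n$. Hence, with probability $1-o(1)$,
$$|s_a(A)|\le\sqrt W\quad\text{for all $a$ and all $A$ with $|A|\le k$.} \tag{8}$$

Fix a playbook. Draw $Q=\lceil n^{\beta+4}\rceil$ independent sincere profiles, one per round. The items of a round with profile $P$ are those in the sets $O_a(P\cup A)$, over all alternatives $a$ and plays $A$. Call the round *fresh* if the following hold.

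- The votes of $P$ are distinct and occur in no play.
- The $mW$ pairs $(a,T)$ with $T\subseteq P$ give distinct items.
- No pair $(a,T)$ with $T\subseteq P\cup A$ and $T\cap P\ne\emptyset$ gives an item of a play or of an earlier round.

Each possible coincidence has probability at most $d^2/m!$. Indeed, condition on all votes except one random member of $T$. A renaming onto a specified set is determined by the image of another member of $T$. It then leaves at most $d$ possibilities for the random member. For distinct $T,T'\subseteq P$, use a member of $T\setminus T'$. For $T=T'$, a nontrivial renaming is determined by two members of $T$, and it determines a third member from one of the others.

There are $e^{O(\ln^2n)}$ possible coincidences, while $m!\ge e^{\ln^3n}$. So each round is fresh with conditional probability $1-o(1)$.

In a fresh round,
$$s_a(P\cup A)=s_a(P)+s_a(A)+e_a(P,A).$$
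Conditionally on the profiles and on the weights used earlier, the $s_a(P)$ are independent normal variables of variance $W$. Each $e_a(P,A)$ is a centered normal variable of variance at most
$$\binom{n+k}d-\binom nd=O(W/\ln^2n).$$
Therefore, with conditional probability $1-o(1)$, we have $\max_as_a(P)>s_c(P)+4\sqrt W$, and $|e_a(P,A)|\le\sqrt W$ for all $a$ and all plays $A$. Call such a fresh round *safe*. Under (8), the playbook fails in every safe round.

By Azuma's inequality, at least $3Q/4$ rounds are safe, except with probability $e^{-\Omega(Q)}$. By Hoeffding's inequality with the weights fixed, the observed failure frequency is within $1/4$ of the true failure probability, except with probability $e^{-\Omega(Q)}$.

There are at most $e^{O(n^{\beta+3})}$ playbooks. A union bound shows that, for some choice of weights, every playbook fails with probability at least $1/2$. ∎

## References

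[1] Bar-Joseph, Z., Ben-Or, M., 1998. A tight lower bound for randomized synchronous consensus. In: PODC.

[2] Bartholdi, J., Tovey, C., Trick, M., 1989. The computational difficulty of manipulating an election. Social Choice and Welfare 6, 227–241.

[3] Borell, C., 1982. Positivity improving operators and hypercontractivity. Mathematische Zeitschrift 180.

[4] Bourgain, J., 1999. Appendix to: Friedgut, E., Sharp thresholds of graph properties, and the $k$-SAT problem. Journal of the AMS 12.

[5] Chattopadhyay, E., Gurumukhani, M., 2026. A resolution of Friedgut's conjecture on influential coalitions. arXiv:2609.16401.

[6] Conitzer, V., Sandholm, T., 2003. Universal voting protocol tweaks to make manipulation hard. In: IJCAI.

[7] Conitzer, V., Sandholm, T., 2006. Nonexistence of voting rules that are usually hard to manipulate. In: AAAI.

[8] Dey, P., Narahari, Y., 2013. Asymptotic collusion-proofness of voting rules: The case of large number of candidates. arXiv:1305.5053.

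[9] Eldan, R., Wigderson, A., Wu, P., 2023. An optimal "It Ain't Over Till It's Over" theorem. In: STOC.

[10] Elkind, E., Lipmaa, H., 2005. Small coalitions cannot manipulate voting. In: Financial Cryptography.

[11] Etesami, O., Mahloujifar, S., Mahmoody, M., 2020. Computational concentration of measure: Optimal bounds, reductions, and more. In: SODA. arXiv:1907.05401.

[12] Filmus, Y., Hambardzumyan, L., Hatami, H., Hatami, P., Zuckerman, D., 2019. Biasing Boolean functions and collective coin-flipping protocols over arbitrary product distributions. In: ICALP.

[13] Friedgut, E., Kalai, G., Nisan, N., 2008. Elections can be manipulated often. In: FOCS.

[14] Gibbard, A., 1973. Manipulation of voting schemes: A general result. Econometrica 41, 587–601.

[15] Goldreich, O., Levin, L., 1989. A hard-core predicate for all one-way functions. In: STOC.

[16] Goldwasser, S., Kalai, Y. T., Park, S., 2015. Adaptively secure coin-flipping, revisited. In: ICALP.

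[17] Haitner, I., Karidi-Heller, Y., 2020. A tight lower bound on adaptively secure full-information coin flip. In: FOCS. arXiv:2005.01565.

[18] Isaksson, M., Kindler, G., Mossel, E., 2010. The geometry of manipulation: A quantitative proof of the Gibbard–Satterthwaite theorem. In: FOCS.

[19] Keevash, P., Lifshitz, N., Long, E., Minzer, D., 2024. Hypercontractivity for global functions and sharp thresholds. Journal of the AMS 37. Extended version: Global hypercontractivity and its applications, 2021.

[20] Mossel, E., O'Donnell, R., Oleszkiewicz, K., 2010. Noise stability of functions with low influences: Invariance and optimality. Annals of Mathematics 171.

[21] Mossel, E., Procaccia, A. D., Rácz, M. Z., 2013. A smooth transition from powerlessness to absolute power. Journal of Artificial Intelligence Research 48. arXiv:1205.2074.

[22] Mossel, E., Rácz, M. Z., 2012. A quantitative Gibbard–Satterthwaite theorem without neutrality. In: STOC.

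[23] O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press.

[24] Procaccia, A. D., Rosenschein, J. S., 2007. Average-case tractability of manipulation in voting via the fraction of manipulators. In: AAMAS.

[25] Satterthwaite, M., 1975. Strategy-proofness and Arrow's conditions. Journal of Economic Theory 10, 187–217.

[26] Xia, L., 2012. How many vote operations are needed to manipulate a voting system? arXiv:1204.1231.

[27] Xia, L., 2023. The impact of a coalition: Assessing the likelihood of voter influence in large elections. arXiv:2202.06411.

[28] Xia, L., Conitzer, V., 2008. Generalized scoring rules and the frequency of coalitional manipulability. In: EC.
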